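# UNCENTERING THE LOCAL VARIANCE: A SHARP DICHOTOMY FOR MEMORYLESS ADAPTIVE OPTIMIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lova and AdamS save Adam's second buffer by computing the denominator from the momentum $m$ and the current gradient $g$ alone. For constant $\beta_2$, the stabilizer-free guarantee of Lova on the squared gradient norm is $\mathcal O(T^{-1/4}\ln T)$, and this slow rate has been attributed to the missing memory. We ask which memoryless denominator is best, and answer the question for every norm $D(m,g)$. Exactly two rates occur under independent bounded noise. If $D(-m,g)=D(m,g)$, the optimally tuned rate is $\Theta(T^{-1/3})$. For every other norm it is $\Theta(T^{-1/4})$. Hence the exponent $1/4$ can be beaten without extra memory, and what prevents Lova from doing so is that it subtracts the momentum from the gradient. With $q\ge2$ bounded moments, the first exponent becomes $(q-1)/(3q-2)$, while the second stays at $1/4$. The upper and lower bounds match in the horizon, dimension, smoothness, initial gap and gradient bound, without logarithmic factors. The lower bounds cover arbitrary learning-rate and momentum schedules, and the faster upper bound also holds for AdamS with constant $\beta_2$.

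## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) stores two moving averages for every parameter. Lova (Anonymous, 2026) keeps only the first and updates, coordinate by coordinate,

$$\mathbf m_t=\beta_{1,t}\mathbf m_{t-1}+(1-\beta_{1,t})\mathbf g_t,\qquad \boldsymbol\theta_t=\boldsymbol\theta_{t-1}-\eta_t\frac{\mathbf m_t}{D(\mathbf m_t,\mathbf g_t)+\epsilon}.\tag{1}$$

Its denominator combines the signal $m^2$ with the *local variance* $(g-m)^2$,

$$D_{\rm Lova}(m,g)^2=\beta_2m^2+(1-\beta_2)(g-m)^2 .$$

For any constant $\beta_2\in(0,1)$, its authors prove $\min_t\mathbb E\|\nabla f(\boldsymbol\theta_t)\|^2=\mathcal O(T^{-1/4}\ln T)$ with no dependence on $1/\epsilon$. This is slower than the rate $T^{-1/2}$ of SGD (Ghadimi & Lan, 2013), and their Remark 4.4 regards the loss as inherent in a memoryless denominator.

Lova makes two design choices, however. It discards the memory, and it centers the gradient at the momentum. The denominator

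$$D_{\rm unc}(m,g)^2=\beta_2m^2+(1-\beta_2)g^2$$

makes only the first. When the local variance dominates, $|m|\ll|g|$ and the two formulas nearly agree. Does the centering matter, and which function of $(m,g)$ should one divide by?

We show that the answer depends on a single symmetry. Call a norm $D$ on $\mathbb R^2$ *even* if $D(-m,g)=D(m,g)$. The optimally tuned worst-case rates, uniformly over small $\epsilon$, are as follows.

| Denominator | Finite variance | $q$-th moment | Bounded gradients |
|---|---|---|---|
| Even, such as $D_{\rm unc}$ | $T^{-1/4}$ | $T^{-(q-1)/(3q-2)}$ | $T^{-1/3}$ |
| Not even, such as $D_{\rm Lova}$ | $T^{-1/4}$ | $T^{-1/4}$ | $T^{-1/4}$ |

The paper makes three contributions.

- We prove that every even norm attains $\mathcal O(T^{-1/3})$ under the assumptions used for Lova, with the same memory and no dependence on $1/\epsilon$. The proof also covers AdamS.
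- We give matching lower bounds for every norm and every schedule. No norm improves on $T^{-1/3}$, and any fixed asymmetry, however small, reduces the exponent to $1/4$.
- We determine the error floor under constant momentum. For bounded gradients it is of order $1-\beta_1$ if the norm is even, and of order $\sqrt{1-\beta_1}$ otherwise.

Section 2 discusses earlier work, and Section 3 describes the setting and the mechanism. Section 4 states the results, and Section 5 concludes. All proofs are in the appendix.

## 2 RELATED WORKS

Two lines of research are closest to this one.

**Connection to memoryless and centered denominators.** AdamS (Zhang et al., 2025) uses $D_{\rm unc}(\mathbf m_{t-1},\mathbf g_t)$. Its analysis recovers the rate of SGD up to logarithms, but takes $1-\beta_2=\tilde\Theta(1/T)$, so the weight of the current gradient vanishes with the horizon. For constant $\beta_2$, the best stabilizer-free result we know is that of Anonymous (2026), whose use of bounded updates we adopt. Centering at the momentum comes from AdaBelief (Zhuang et al., 2020). Zhuang et al. (2021) show that it can enlarge the convergence region and improve constants when the denominator has memory and is delayed. Without memory, we find that it worsens the exponent.

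**Connection to sign methods and lower bounds.** Analyses of SIGNUM (Bernstein et al., 2018) and normalized momentum (Cutkosky & Mehta, 2020) pay for the full fluctuation of the momentum. Our upper bound pays only for its distance from a symmetric law. Safaryan & Richtárik (2021) previously used a Berry–Esseen inequality for the sign of a mini-batch gradient.

Our hard instances borrow rare large gradients from Reddi et al. (2018), and interpolation along a trajectory from Drori & Shamir (2020). Kim (2026) uses a truncated ramp to show that Adam's denominator can suppress progress. Tao et al. (2026) prove fixed-dimension lower bounds for sign momentum with constant hyperparameters, using gradients that cancel in the buffer. These works do not treat the family (1).

## 3 METHODOLOGY

Fix $q\in[2,\infty]$ and $L,\Delta,G>0$. We write $\|\cdot\|$ for the Euclidean norm and $\mathcal F_t$ for the history through step $t$.

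**Assumption 3.1** (Smoothness)**.** The function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $f(\boldsymbol\theta_0)-\inf f\le\Delta$.

**Assumption 3.2** (Independent noise)**.** We have $\mathbf g_t=\nabla f(\boldsymbol\theta_{t-1})+\boldsymbol\xi_t$, where the vectors $\boldsymbol\xi_t$ are independent and have mean zero. They need not be identically distributed.

**Assumption 3.3** (Bounded moment)**.** We have $\mathbb E[\|\mathbf g_t\|^q\mid\mathcal F_{t-1}]\le G^q$. For $q=\infty$, this means $\|\mathbf g_t\|\le G$.

The case $q=\infty$ is the setting of Anonymous (2026), with variance bound $G^2$.

### 3.1 Algorithm

A *schedule* is a deterministic sequence of learning rates $\eta_t>0$ and weights $\alpha_t=1-\beta_{1,t}\in[0,1]$ with $\alpha_1=1$. Thus $\mathbf m_1=\mathbf g_1$, as in the nonconvex analysis of Lova. The schedule may depend on $T$ and on all problem constants, and it need not be monotone.

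> **Algorithm 1** Momentum with a memoryless denominator
>
> **Input:** a norm $D$ on $\mathbb R^2$, a schedule $(\eta_t,\alpha_t)$, $\boldsymbol\theta_0$, $\epsilon\ge0$
>
> **Initialize:** $\mathbf m_0\leftarrow0$
>
> **for** $t=1$ to $T$ **do**
>
> $\quad\mathbf m_t\leftarrow(1-\alpha_t)\mathbf m_{t-1}+\alpha_t\mathbf g_t$
>
> $\quad\mathbf u_t\leftarrow\Phi_\epsilon(\mathbf m_t,\mathbf g_t)$ coordinate-wise, where $\Phi_\epsilon(m,g)=\dfrac{m}{D(m,g)+\epsilon}$ and $0/0=0$
>
> $\quad\boldsymbol\theta_t\leftarrow\boldsymbol\theta_{t-1}-\eta_t\mathbf u_t$
>
> **end for**

The *lagged variant* divides $\mathbf m_t$ by $D(\mathbf m_{t-1},\mathbf g_t)+\epsilon$ instead. AdamS is the lagged variant of $D_{\rm unc}$.

### 3.2 Symmetry of the Denominator

The following heuristic for $q=\infty$ motivates the proofs. A momentum that averages $B$ gradients fluctuates by $B^{-1/2}$, but its fluctuation lies within $\mathcal O(B^{-1})$ of a Gaussian in Wasserstein distance. If $D$ is even, then $\Phi_\epsilon$ is odd in $m$ for each fixed $g$. The Gaussian part creates no bias, and only $B^{-1}$ remains.

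For Lova this cancellation fails, since

$$\Phi_0(1,-1)+\Phi_0(-1,-1)=\frac1{\sqrt{4-3\beta_2}}-\frac1{\sqrt{\beta_2}}<0 .$$

Suppose that the stochastic gradient often takes a value as small as the fluctuation of the momentum. Then even a symmetric fluctuation produces a drift, which can overcome a true gradient of size $B^{-1/2}$.

In either case, the delay of the momentum costs $\sqrt{B/T}$ after the learning rate is tuned. Balancing this against $B^{-1}$ gives $T^{-1/3}$, and balancing it against $B^{-1/2}$ gives $T^{-1/4}$.

## 4 CONVERGENCE ANALYSIS

Throughout, $c$ and $C$ are positive constants that depend only on $D$ and may change between occurrences. Define

$$p=\begin{cases}q/(q-1)&\text{if $D$ is even},\\ 2&\text{otherwise},\end{cases}\qquad \tau=\frac{d^2L\Delta}{G^2T},\qquad \mathcal R=\min\left\{G^2,\ L\Delta,\ G^2\tau^{\frac1{2+p}}\right\},$$

where $q/(q-1)=1$ for $q=\infty$. The first two terms in $\mathcal R$ are the trivial bounds at the initial point.

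**Theorem 4.1** (Upper bound)**.** *Suppose that Assumptions 3.1–3.3 hold and $0\le\epsilon\le G$. Let $B=\lceil d\,\tau^{-p/(2+p)}\rceil$ and $k_t=1+((t-1)\bmod B)$, and choose*

$$\alpha_t=\frac1{k_t},\qquad \eta_t=\frac{k_t}{B}\sqrt{\frac{\Delta}{dLBT}}.$$

*Then Algorithm 1 and its lagged variant satisfy*

$$\min_{0\le t<T}\mathbb E\|\nabla f(\boldsymbol\theta_t)\|^2\le C\mathcal R .$$

**Remark 4.2.** Restarts and knowledge of $T$ only save logarithms in the rate $T^{-1/3}$. For even $D$ and $q=\infty$, the schedule $\alpha_t=t^{-1/3}$, $\eta_t=\eta t^{-2/3}$ gives $\mathcal O(T^{-1/3}\ln^2T)$, as we verify after the proof.

No other tuning improves on Theorem 4.1.

**Theorem 4.3** (Lower bound)**.** *Let $d\ge4$ and $0\le\epsilon\le c\mathcal R/(dG)$. For every schedule, there is an instance satisfying Assumptions 3.1–3.3 on which Algorithm 1 obeys*

$$\mathbb P\Big(\min_{0\le t\le T}\|\nabla f(\boldsymbol\theta_t)\|^2\ge c\mathcal R\Big)\ge\frac12 .$$

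**Remark 4.4.** With bounded gradients, reaching gradient norm $\varrho$ therefore takes $\Theta(\varrho^{-6})$ steps for an even norm and $\Theta(\varrho^{-8})$ steps for any other norm. In the family $\beta_2m^2+(1-\beta_2)(g-\lambda m)^2$, only $\lambda=0$ is in the faster class. The classes coincide at $q=2$, so an analysis that uses only the variance cannot separate them. Since Theorem 4.3 holds for all sufficiently small $\epsilon$, it constrains every guarantee that is free of $1/\epsilon$.

In practice $\beta_1$ is held constant. The same dichotomy then appears in the error floor.

**Theorem 4.5** (Constant momentum)**.** *Let $\alpha_t=1-\beta_1>0$ for all $t\ge2$, and put*

$$\mathcal R_\infty=\min\left\{G^2,\ L\Delta,\ G^2\big(d(1-\beta_1)\big)^{1/p}\right\}.$$

*(a) Under Assumptions 3.1–3.3, Algorithm 1 with $\epsilon\le G$ and $\eta_t=T^{-1/2}$ satisfies $\min_{t<T}\mathbb E\|\nabla f(\boldsymbol\theta_t)\|^2\le C\mathcal R_\infty+o(1)$ as $T\to\infty$, uniformly over instances.*

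*(b) For every $T$ and all learning rates, Theorem 4.3 holds with $\mathcal R_\infty$ in place of $\mathcal R$.*

## 5 CONCLUSION

We determined the stabilizer-free worst-case rate of every optimizer that divides the momentum by a fixed norm of the momentum and the current gradient. For bounded gradients, the best such norm has exponent $1/3$, and centering lowers it to $1/4$. Replacing $g-m$ by $g$ recovers the difference at no cost.

These are worst-case statements built on skewed noise, and they do not rank the methods on a particular training task. The lower bounds do not cover the lagged variant, large stabilizers, or a $\beta_2$ that tends to one with the horizon.

## REFERENCES

Anonymous. Lova: Combating local variance dominance for efficient neural network training. Submitted to *ICLR 2027*, 2026.

J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. SignSGD: Compressed optimisation for non-convex problems. In *ICML*, 2018.

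A. Cutkosky and H. Mehta. Momentum improves normalized SGD. In *ICML*, 2020.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. In *ICML*, 2020.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.

L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38(4), 2010.

J. Kim. Second-moment memory in coordinatewise Adam. *arXiv:2608.15824*, 2026.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. In *ICLR*, 2015.

S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. In *ICLR*, 2018.

M. Safaryan and P. Richtárik. Stochastic sign descent methods: New algorithms and better theory. In *ICML*, 2021.

H. Tao, D. Yu, D. Zou, and L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. *arXiv:2611.41906*, 2026.

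H. Zhang, B. Wang, and L. Chen. AdamS: Momentum itself can be a normalizer for LLM pretraining and post-training. In *EMNLP*, 2025.

J. Zhuang, T. Tang, Y. Ding, S. Tatikonda, N. Dvornek, X. Papademetris, and J. Duncan. AdaBelief optimizer: Adapting stepsizes by the belief in observed gradients. In *NeurIPS*, 2020.

J. Zhuang, Y. Ding, T. Tang, N. Dvornek, S. Tatikonda, and J. Duncan. Momentum centering and asynchronous update for adaptive gradient methods. In *NeurIPS*, 2021.

## A APPENDIX

We establish five lemmas and then prove the theorems. Symbols introduced inside a proof are local to it.

Fix $\kappa\ge1$ such that $\kappa^{-1}\|z\|_1\le D(z)\le\kappa\|z\|_1$, and set $\delta=1/(24\kappa^4)$. The momentum is $\mathbf m_t=\sum_{k\le t}w_{t,k}\mathbf g_k$, where

$$w_{t,k}=\alpha_k\prod_{j=k+1}^t(1-\alpha_j),\qquad \sum_{j\le k}w_{t,j}=\prod_{j=k+1}^t(1-\alpha_j)\quad(1\le k\le t).\tag{2}$$

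In particular, the weights sum to one.

**Lemma A.1.** *We have $|\Phi_\epsilon|\le\kappa$ and $\Phi_\epsilon(-z)=-\Phi_\epsilon(z)$. For $z\ne0$,*

$$|\Phi_\epsilon(z)-\Phi_\epsilon(z')|\le2\kappa^3\frac{\|z-z'\|_1}{\|z\|_1},\qquad|\Phi_\epsilon(z)-\Phi_0(z)|\le\frac{\kappa^2\epsilon}{\|z\|_1}.\tag{3}$$

*If $D$ is even, then $\Phi_\epsilon(\cdot,g)$ is odd and nondecreasing.*

*Proof.* The first two claims and the second inequality in (3) follow from the definition. The first inequality follows from

$$\Phi_\epsilon(z)-\Phi_\epsilon(z')=\frac{m-m'+\Phi_\epsilon(z')\,(D(z')-D(z))}{D(z)+\epsilon},$$

where $m,m'$ are the first entries of $z,z'$. If $D$ is even, oddness is immediate and $D(1,\cdot)$ is even and convex. Hence $1/\Phi_\epsilon(m,g)=D(1,g/m)+\epsilon/m$ is nonincreasing for $m>0$. □

**Lemma A.2.** *Let $S=\sum_kX_k$ be a finite sum of independent centered variables. Put $b=(\sum_k\mathbb E|X_k|^q)^{1/q}$, or $b=\max_k\|X_k\|_{L^\infty}$ if $q=\infty$. Then $S$ can be coupled with a centered, possibly degenerate Gaussian $Z$ so that $\mathbb E|S-Z|\le4b$ and $\mathbb EZ^2\le\mathbb ES^2$. For $q=\infty$, the variances can be taken equal.*

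*Proof.* The mean central limit theorem (Goldstein, 2010) states that, if $v^2=\mathbb ES^2>0$, the Wasserstein-1 distance between $S$ and $\mathcal N(0,v^2)$ is at most $\sum_k\mathbb E|X_k|^3/v^2$. This proves the case $q=\infty$.

For finite $q$, replace $X_k$ by the centered version of $X_k\mathbf 1\{|X_k|\le b\}$. The new summands are bounded by $2b$ and have no larger variance. The sum changes in $L^1$ by at most $2b^{1-q}\sum_k\mathbb E|X_k|^q=2b$. Apply the theorem to the new sum. □

**Lemma A.3** (One-step descent)**.** *Suppose that Assumptions 3.1–3.3 hold and $\epsilon\le G$. For $0\le t_0<t$, put*

$$\rho=\sum_{t_0<k\le t}\eta_k,\qquad \pi=\sum_{k\le t_0}w_{t,k},\qquad\bar w=\max_{t_0<k\le t}w_{t,k},$$

*and $\mathcal E=dL\rho+\sqrt d\,G\pi+G(d\bar w)^{1/p}$. Then Algorithm 1 and its lagged variant satisfy*

$$\mathbb E[f(\boldsymbol\theta_{t-1})-f(\boldsymbol\theta_t)]\ge\eta_t\Big(\frac cG\,\mathbb E\|\nabla f(\boldsymbol\theta_{t-1})\|^2-C\mathcal E\Big).$$

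*Proof.* The assumptions give $\|\nabla f(\boldsymbol\theta_{k-1})\|\le G$, $\mathbb E\|\boldsymbol\xi_k\|^2\le G^2$ and $\|\boldsymbol\xi_k\|_{L^q}\le2G$. We also use $\sqrt d\,\bar w\le(d\bar w)^{1/p}$.

Both variants have $\|\mathbf u_k\|_\infty\le\kappa$. With $\boldsymbol\mu=\nabla f(\boldsymbol\theta_{t_0})$, it follows that

$$\|\nabla f(\boldsymbol\theta_k)-\boldsymbol\mu\|_1\le\kappa dL\rho\qquad(t_0\le k<t).\tag{4}$$

Since $m_t-m_{t-1}=\alpha_t(g_t-m_{t-1})$ in each coordinate, the lagged update is within $\kappa\alpha_t$ of $\Phi_\epsilon(m_{t-1},g_t)$. By (3), it is within $3\kappa^3\alpha_t\le3\kappa^3\bar w$ of $\Phi_\epsilon(m_t,g_t)$. Smoothness gives

$$f(\boldsymbol\theta_{t-1})-f(\boldsymbol\theta_t)\ge\eta_t\langle\nabla f(\boldsymbol\theta_{t-1}),\mathbf u_t\rangle-\kappa^2dL\eta_t^2/2 .$$

In view of (4), it therefore suffices for both variants to prove

$$\mathbb E\langle\boldsymbol\mu,\Phi_\epsilon(\mathbf m_t,\mathbf g_t)\rangle\ge\frac cG\,\mathbb E\|\boldsymbol\mu\|^2-C\mathcal E.\tag{5}$$

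Let $\mathbf N=\sum_{t_0<k<t}w_{t,k}\boldsymbol\xi_k$ and $\mathbf y=\boldsymbol\mu+\boldsymbol\xi_t$. The vectors $\boldsymbol\mu,\mathbf N,\boldsymbol\xi_t$ are independent, and $\mathbb E\|\mathbf N\|^2\le G^2\bar w$. Moreover,

$$\mathbf m_t-\boldsymbol\mu-\mathbf N=w_{t,t}\boldsymbol\xi_t+\sum_{t_0<k\le t}w_{t,k}(\nabla f(\boldsymbol\theta_{k-1})-\boldsymbol\mu)+\sum_{k\le t_0}w_{t,k}(\mathbf g_k-\boldsymbol\mu).$$

Consequently,

$$\mathbb E\|\mathbf m_t-\boldsymbol\mu-\mathbf N\|_1+\mathbb E\|\mathbf g_t-\mathbf y\|_1\le C\mathcal E.\tag{6}$$

Put $V=6\kappa G$ and $\Omega=\{\|\boldsymbol\xi_t\|\le2G\}$, so that $\mathbb P(\Omega)\ge3/4$. We now argue in one coordinate and omit its index.

*Case 1: $D$ is not even.* If $|m_t-\mu|\le|\mu|/2$, then $\mu m_t\ge\mu^2/2$, and on $\Omega$ the denominator is at most $V$. Otherwise $|\mu|<2|m_t-\mu|$. In both situations,

$$\mu\Phi_\epsilon(m_t,g_t)\ge\frac{\mu^2}{2V}\mathbf 1_\Omega-4\kappa|m_t-\mu|.$$

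Summing over coordinates and using (6) and $\mathbb E\|\mathbf N\|_1\le G\sqrt{d\bar w}$ proves (5).

*Case 2: $D$ is even.* Apply Lemma A.2 to each $N_i$, with parameter $b_i$. The resulting Gaussians $Z_i$ can be taken independent of $(\boldsymbol\mu,\boldsymbol\xi_t)$. Hölder's inequality and $\|\cdot\|_q\le\|\cdot\|$ give

$$\sum_ib_i\le d^{1/p}\Big(\sum_{t_0<k<t}w_{t,k}^q(2G)^q\Big)^{1/q}\le2G(d\bar w)^{1/p}.$$

For $q=\infty$, the final bound is immediate. By (6), the errors $r=|m_t-\mu-Z|+|g_t-y|$ thus have total expectation at most $C\mathcal E$ over all coordinates. We claim that

$$\mu\Phi_\epsilon(m_t,g_t)\ge\mu\Phi_\epsilon(\mu/2+Z,y)-16\kappa^3r.\tag{7}$$

By symmetry, assume $\mu>0$. If $r\ge\mu/4$, the claim follows from $|\Phi_\epsilon|\le\kappa$. Otherwise $m_t\ge3\mu/4+Z$. One endpoint $x$ of $[\mu/2+Z,\,3\mu/4+Z]$ satisfies $|x|\ge\mu/8$, so Lemma A.1 yields

$$\Phi_\epsilon(m_t,g_t)\ge\Phi_\epsilon(x,g_t)\ge\Phi_\epsilon(x,y)-\frac{16\kappa^3r}{\mu}\ge\Phi_\epsilon(\mu/2+Z,y)-\frac{16\kappa^3r}{\mu}.$$

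This proves (7).

Since $Z$ is symmetric and independent of $(\mu,y)$, the first term on the right of (7) has the same mean as

$$\frac\mu2\big[\Phi_\epsilon(\mu/2+Z,y)+\Phi_\epsilon(\mu/2-Z,y)\big].$$

This expression is nonnegative because $\Phi_\epsilon(\cdot,y)$ is odd and nondecreasing. On $\Omega\cap\{|Z|\le|\mu|/2\}$, it is at least $\mu^2/(2V)$. Since $\mu^2\mathbf 1\{|Z|\le|\mu|/2\}\ge\mu^2-4Z^2$, its mean is at least $\frac3{8V}(\mathbb E\mu^2-4\mathbb EZ^2)$. Summing over coordinates and using $\sum_i\mathbb EZ_i^2\le G^2\bar w$ proves (5). □

The lower bound needs two ways of making a coordinate climb. The first applies when the momentum forgets quickly. Call a time $t$ *$B$-short* if $\sum_{k\le t-B}w_{t,k}\le\delta$.

**Lemma A.4** (Biased noise)**.** *There is $c_0\in(0,1]$, depending only on $D$, with the following property. For every schedule and all integers $B\ge n\ge1$, there are numbers $y_t$ with $|y_t|\ge c_0$ and independent centered vectors $\mathbf X_t\in\mathbb R^n$ with*

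$$\|\mathbf X_t\|_{L^q}\le Cn(B/n)^{1/p}.$$

*Each coordinate process $X_t$ and its average $N_t=\sum_kw_{t,k}X_k$ satisfy $\mathbb E|N_t|\le C$ at all times, and*

$$\mathbb E\Phi_0(N_t,y_t)+2\kappa\,\mathbb P(X_t\ne y_t)\le-c_0\quad\text{at all $B$-short times}.\tag{8}$$

*Proof. Case 1: $D$ is even.* Take $y_t=-1$ and $X_t=-1+(B/\delta)b_t$, where $b_t$ is Bernoulli with mean $\delta/B$. Let the events $\{b_t=1\}$ of the $n$ coordinates be disjoint. Then $\|\mathbf X_t\|_{L^q}\le\sqrt n+(B/\delta)(n\delta/B)^{1/q}$, which gives the required moment bound.

We have $N_t=-1+J_t$ with $J_t\ge0$ and $\mathbb EJ_t=1$. The last $B$ steps contain a spike with probability at most $\delta$. At a $B$-short time, the earlier steps contribute at most $\delta$ to $\mathbb EJ_t$. Hence $\mathbb E\min(1,J_t)\le2\delta$. Lemma A.1 gives

$$\Phi_0(N_t,-1)\le-\frac1{2\kappa}+2\kappa^3\min(1,J_t).$$

The left side of (8) is therefore at most $-1/(2\kappa)+6\kappa^3\delta=-1/(4\kappa)$.

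*Case 2: $D$ is not even.* Let $Z$ be standard Gaussian, and define $\Psi(W,v,y)=\mathbb E\Phi_0(vZ-W,y)$. This function is continuous for $y\ne0$. We first find $c_1\in(0,1)$ such that, whenever $W\ge0$, $0\le v\le1$ and $\max(W,v)\ge1/4$,

$$\Psi(W,v,y)\le-c_1\quad\text{for some $y$ with }c_1\le|y|\le1/c_1.\tag{9}$$

If $W>0$, then $\Psi\to\mathbb E\,\mathrm{sign}(vZ-W)/D(1,0)<0$ as $y\to0$.

If $W=0$, consider the bounded continuous function $\psi(x)=\Phi_0(x,1)+\Phi_0(-x,1)$. It is not identically zero, because $D$ is not even. By uniqueness of the Laplace transform, $\int_0^\infty\psi(x)e^{-\lambda x^2}dx\ne0$ for some $\lambda>0$. Thus $\Psi(0,v,y)=\frac12\mathbb E\psi(vZ/y)\ne0$ for some $y>0$. Since $\Psi(0,v,\cdot)$ is odd, one of $\pm y$ gives a negative value.

Finally, $\Psi(W,v,1)\to-1/D(1,0)$ as $W\to\infty$, uniformly in $v\in[0,1]$. A finite cover of the remaining compact set of pairs $(W,v)$ proves (9).

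*Construction.* Set $r=c_1/(8\kappa)$. Choose $\alpha_*\in(0,1)$ with $5\sqrt{\alpha_*/r}/c_1\le c_1^2/(16\kappa^3)$, and put $K=16\kappa^4/\alpha_*$. A small constant $r'$ will be chosen last. Call step $k$ *heavy* if $\alpha_k\ge\alpha_*$, and *medium* if $1/(4B)\le\alpha_k<\alpha_*$. Define

$$W_t=K\sum_{k\le t\text{ heavy}}w_{t,k},\qquad v_t^2=\sum_{k\le t\text{ medium}}\frac{w_{t,k}^2}{\alpha_k}\le1 .$$

By (2), $w_{t,k}/\alpha_k=\sum_{j\le k}w_{t,j}$. Hence $v_t^2$ is at least half the square of the total medium weight. At a $B$-short time, the heavy and medium steps have total weight at least $1-\delta-1/4\ge1/2$. So either the heavy weight is at least $1/8$ or the medium weight is at least $3/8$. In both cases $\max(W_t,v_t)\ge1/4$.

At a heavy step, take

$$y_t=-K,\qquad X_t=-K+Kb_t/r',\qquad b_t\sim\mathrm{Bernoulli}(r').$$

At any other step, choose $y_t$ by (9) for $(W_t,v_t)$ if $t$ is $B$-short, and set $y_t=1$ otherwise. Then take

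$$X_t=y_t\Big(1-\frac{b_t}r\Big)+\frac{b_t\zeta_t}{\sqrt{r\alpha_t}},\qquad b_t\sim\mathrm{Bernoulli}(r),$$

where the last term is included only at medium steps. The $\zeta_t$ are uniform signs, and all these variables are independent. Thus $\mathbb EX_t=0$ and $|X_t|\le C\sqrt B$. Let all $n$ coordinates of $\mathbf X_t$ equal $X_t$, so that $\|\mathbf X_t\|\le C\sqrt{nB}$.

*Verification.* Write $N_t=-W_t+S_t+R_t+J_t$. Here $S_t$ collects the terms containing $\zeta_k$, $R_t$ the terms $y_k(1-b_k/r)$, and $J_t\ge0$ the heavy spikes.

The sum $S_t$ has variance $v_t^2$ and summands bounded by $\sqrt{\alpha_*/r}$. Also $\mathbb ER_t^2\le\alpha_*/(rc_1^2)$. Hence $\mathbb E|S_t+R_t|\le2$ and $\mathbb E|N_t|\le2K+2$. The bounded case of Lemma A.2 gives a coupling with

$$\mathbb E|S_t+R_t-v_tZ|\le c_1^2/(16\kappa^3).$$

Separating the last $l$ heavy steps from the earlier ones gives

$$\mathbb E\min(1,J_t)\le\omega:=\inf_{l\in\mathbb N}\,[\,lr'+K(1-\alpha_*)^l\,],$$

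and $\omega\to0$ as $r'\to0$.

At a $B$-short time that is not heavy, Lemma A.1 and (9) bound the left side of (8) by

$$-c_1+\frac{c_1}8+\frac{2\kappa^3\omega}{c_1}+\frac{c_1}4 .$$

At a heavy time, $W_t\ge K\alpha_*$, so $\Phi_0(-W_t,-K)\le-\alpha_*/(2\kappa)$. The left side of (8) is then at most

$$-\frac{\alpha_*}{2\kappa}+\frac{4\kappa^3}K+2\kappa^3\omega+2\kappa r'.$$

For $r'$ small enough, depending only on $D$, these bounds are at most $-c_1/2$ and $-\alpha_*/(8\kappa)$, respectively. □

The second way of climbing applies when the momentum forgets slowly, and it needs no noise. A short steep descent builds up momentum while the denominator keeps the iterate almost still. That momentum then carries the iterate up a long gentle slope.

Suppose that $\sum_t\eta_t=\infty$. Given $h\in(0,1/2)$, define

$$\bar\eta_t=\min(\eta_t,h),\qquad s_t=\sum_{k<t}\bar\eta_k,\qquad E_t=\sum_{k\le t}\eta_k\mathbf 1\{\eta_k>h\}.$$

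The *windows* are $I_j=\{t:j\le s_t<j+1\}$ for $j\ge0$. The *mass* of a set of steps is its sum of $\bar\eta_t$. Each window has mass in $[1-h,1+h]$, and the steps with $s_t$ in an interval of length $\lambda$ have mass at most $\lambda+h$.

Call $I_j$ *stale* if $\pi_j=\prod_{t\in I_j}(1-\alpha_t)>\delta$, and *fresh* otherwise. Note that $\pi_0=0$. Let $S_j$ count the stale windows before $I_j$.

**Lemma A.5** (Climbing with stale momentum)**.** *For every $A\ge1$, there are $h\in(0,1/2)$ and $C_A$, depending only on $A$ and $D$, with the following property. For every such schedule and every $\epsilon\le1$, there is $P:\mathbb R\to\mathbb R$ with $P(0)=0$, $|P'|\le C_A$ and $C_A$-Lipschitz derivative, on which the noiseless iterates from $x_0=0$ satisfy*

$$P(x_t)\ge A(S_j+E_t)-4\kappa(j+1)\qquad(t\in I_j).$$

*Proof.* Set

$$b=6\kappa A,\quad\Gamma=\frac{2b}\delta,\quad\lambda=\frac1{\lceil6\kappa\Gamma\rceil},\quad\Lambda=\frac{9\Gamma}\lambda,\quad h=\frac1{10\kappa\Lambda}.$$

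We prescribe the negative gradients $a(s_t)$ first and interpolate afterwards. For a function $a$, write $M_t[a]=\sum_kw_{t,k}a(s_k)$.

*Step 1: the gradient profile.* For each stale $I_j$, let $a^{(-1)}$ equal $-b$ on $[j+h,j+1-h]$ and rise linearly to $1$ at $j$ and $j+1$. Elsewhere, let $a^{(-1)}=1$.

Let $e_j$ be the last step of $I_j$. Let $t_j$ be the first $t\in I_j$ with $\prod_{t<k\le e_j}(1-\alpha_k)\ge1/2$. The sum $\sum_{k=t_j}^{e_j}w_{e_j,k}$ equals $1-\pi_j$ if $t_j$ starts the window, and exceeds $1/2$ otherwise. Split $[s_{t_j},j+1]$ into $1/\lambda$ equal closed intervals. One of them, $J_j$, satisfies

$$\sum_{k\le e_j:\ s_k\in J_j}w_{e_j,k}\ge\lambda(1-\pi_j)/2 .$$

Put $\chi_j(s)=(1-\operatorname{dist}(s,J_j)/h)_+$. Inductively, define $a^{(j)}=a^{(j-1)}+K_j\chi_j$, with the least $K_j\ge0$ for which $M_{e_j}[a^{(j)}]\ge\Gamma$. Since

$$M_{e_j}[a^{(j-1)}]\ge\pi_j\Gamma-(1-\pi_j)b\ge\Gamma-2\Gamma(1-\pi_j),$$

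this number exists and satisfies $K_j\le4\Gamma/\lambda$.

Let $a=\lim_ja^{(j)}$, $a_t=a(s_t)$ and $M_t=M_t[a]$. At most two bumps overlap, so $|a|\le\Lambda$ and $a$ is $(\Lambda/h)$-Lipschitz. Adding bumps only increases the momentum. Therefore $M_t\ge1$ in fresh windows, and $M_t\ge\delta\Gamma-b=b$ in stale windows.

*Step 2: interpolation.* Define $U_t=\Phi_\epsilon(M_t,a_t)$ and $x_t=x_{t-1}+\eta_tU_t$. We have $(2\kappa\Lambda+1)^{-1}\le U_t\le\kappa$, so $x_t$ increases to infinity. On $[x_{t-1},x_t]$, let $P'$ be the linear interpolant from $-a_t$ to $-a_{t+1}$, plus a symmetric tent that vanishes at both ends and has height

$$|a_{t+1}-a_t|+2(A+\kappa\Lambda)U_t^{-1}\mathbf 1\{\eta_t>h\}.$$

Put $P'=-a_1$ on the negative axis. The height is at most a constant times $\min(1,\eta_t)$, so $P'$ is bounded and Lipschitz, with constants depending only on $A$ and $D$. Since $P'(x_{t-1})=-a_t$, the $x_t$ are the iterates of Algorithm 1 on $P$. Integrating and using $|a_tU_t|\le\kappa\Lambda$ gives

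$$P(x_t)-P(x_{t-1})\ge-a_tU_t\bar\eta_t+A\eta_t\mathbf 1\{\eta_t>h\}.\tag{10}$$

*Step 3: the balance in a window.* Divide $I_j$ into three groups, and bound the loss $a_tU_t\bar\eta_t$ in each.

1. Consider the steps with $s_t$ within $h$ of an integer or of an endpoint of $J_j$. They have mass at most $10h$, so they lose at most $10h\kappa\Lambda=1$.
2. The other steps with $s_t\in J_j$ have mass at most $2\lambda$. If $K_j=0$, then $a_tU_t\le\kappa$. If $K_j>0$, then $t\ge t_j$ and $M_t=M_t[a^{(j)}]$, so minimality gives $\Gamma=M_{e_j}[a^{(j)}]\ge M_t/2-b$. Hence $|a_t|U_t\le\kappa M_t\le3\kappa\Gamma$. This group loses at most $6\kappa\Gamma\lambda\le1$.
3. The remaining steps have mass between $1/2$ and $2$. In a fresh window, $a_t=1$ and they lose at most $2\kappa$. In a stale window, $a_t=-b$ and $U_t\ge1/(3\kappa)$, so they gain at least $b/(6\kappa)=A$.

Thus any initial part of a window loses at most $4\kappa$, and a complete stale window has net gain at least $A-4\kappa$. Summing (10) proves the lemma. □

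**Proof of Theorem 4.1.** Put $\nu=\tau^{1/(2+p)}$. Since $\|\nabla f(\boldsymbol\theta_0)\|^2\le\min(G^2,2L\Delta)$, we may assume $\nu\le\min(1,L\Delta/G^2)$. Then

$$T=\frac{d^2L\Delta}{G^2\nu^{2+p}}\ge d\nu^{-p},$$

so $B\le T$. Also $B\le2d\nu^{-p}$.

Let $\eta=\sqrt{\Delta/(dLBT)}$, and apply Lemma A.3 with $t_0=t-k_t$. Here $\pi=0$, $\bar w=1/k_t$ and $\rho\le\eta B$. Moreover,

$$\eta_t(d/k_t)^{1/p}\le\eta(d/B)^{1/p}\le\eta\nu .$$

Sum over the first $B\lfloor T/B\rfloor$ steps, whose learning rates total at least $\eta T/4$. This yields

$$\min_{t<T}\mathbb E\|\nabla f(\boldsymbol\theta_t)\|^2\le CG\Big(\frac\Delta{\eta T}+dL\eta B+G\nu\Big)\le CG^2\big(\sqrt{\tau B/d}+\nu\big)\le CG^2\nu.\qquad\square$$

For Remark 4.2, take $t-t_0=\lceil t^{1/3}\ln t\rceil$ at all large $t$. Then $\pi\le1/t$, $\bar w=\mathcal O(t^{-1/3})$ and $\rho=\mathcal O(t^{-1/3}\ln t)$. The errors $\eta_t\mathcal E$ sum to $\mathcal O(\ln^2T)$, while $\sum_{t\le T}\eta_t=\Theta(T^{1/3})$.

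**Proof of Theorem 4.3.** The instance has two coordinates with a large gradient, whose descent is slowed by noise. The coordinates from Lemmas A.4 and A.5 climb enough to offset that descent. We first work with $\epsilon\le1$ and an arbitrary schedule, extended by $\eta_t=\alpha_t=1$ for $t>T$, and rescale at the end.

*Step 1: the instance.* Let $n=\lfloor(d-2)/2\rfloor\ge d/5$, and let $\nu\in(0,1]$ be chosen later. With $c_0$ from Lemma A.4, set

$$\Sigma=\frac n\nu,\qquad B=\lceil n\nu^{-p}\rceil,\qquad\mu=\sqrt{\frac{n\Sigma}{8\kappa^3}},$$

$$\gamma=\frac{48\kappa}{c_0},\qquad\sigma=\frac{10\kappa^3\gamma}{c_0^2},\qquad A=16\kappa\gamma .$$

Take $\mathbf X_t$ from Lemma A.4, and take $P$ and $h$ from Lemma A.5. Run the algorithm from the origin on

$$F(\mathbf x,\mathbf z,z_+,z_-)=\sum_{i=1}^nP(x_i)+\gamma\sum_{i=1}^nz_i+\mu(z_++z_-),$$

with noise $(\mathbf 0,\sigma\mathbf X_t,\Sigma\zeta_t,-\Sigma\zeta_t)$. Here the $\zeta_t$ are new independent uniform signs. If $d$ is odd, one coordinate is unused. The noise has $L^q$ norm at most $C\Sigma$.

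*Step 2: the two steep coordinates.* Their momentum–gradient pairs have the form $(\mu,\mu)\pm v$ with $\|v\|_1\ge\Sigma$. By Lemma A.1, their updates sum to at most $8\kappa^3\mu/\Sigma$. For $t\in I_j$, it follows that

$$\mu(z_{+,t}+z_{-,t})\ge-n\sum_{k\le t}\eta_k\ge-n\big(2(j+1)+E_t\big).\tag{11}$$

*Step 3: the biased coordinates.* The update of a coordinate $z_i$ is $\Phi_\epsilon(\gamma+\sigma N_t,\gamma+\sigma X_t)$. By Lemma A.1 and the choice of $\sigma$, it is at most

$$\Phi_0(N_t,y_t)+2\kappa\mathbf 1\{X_t\ne y_t\}+c_0/2 .$$

Let $Y_t$ be the average of this expression over the $n$ coordinates. Call a window *good* if it is fresh and all its times are $B$-short. Let $Q_i$ be the sum of $\bar\eta_tY_t$ over the $i$-th good window. Then $|Q_i|\le8\kappa$, and (8) gives $\mathbb EQ_i\le-c_0/4$.

Let $i<i'$, and let $e$ be the last step of the $i$-th good window. For $t$ in the $i'$-th good window, the noise up to time $e$ enters $N_t$ only through the term $N_e\prod_{e<k\le t}(1-\alpha_k)$. This term has $L^1$ norm at most $C\delta^{i'-i-1}$. Deleting it makes $Q_{i'}$ independent of $Q_i$. By (3) and $|y_t|\ge c_0$, the deletion changes $Q_{i'}$ by at most $C\delta^{i'-i-1}$ in $L^1$. Hence

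$$|\operatorname{Cov}(Q_i,Q_{i'})|\le C\delta^{i'-i-1},\qquad\operatorname{Var}\Big(\sum_{i\le k}Q_i\Big)\le Ck .$$

Chebyshev's inequality gives $\mathbb P(\sum_{i\le l^2}Q_i>-c_0l^2/6)\le C/l^2$. Take a union bound over all $l$ above a large constant, and use $|Q_i|\le8\kappa$ between consecutive squares. We obtain an event $\Omega$ of probability at least $1/2$ on which

$$\sum_{i\le k}Q_i\le-c_0k/8+C\quad\text{for all }k.$$

Let $O_j$ count the windows before $I_j$ that are not good. All updates are bounded by $\kappa$. So on $\Omega$, for $t\in I_j$,

$$\frac1n\sum_iz_{i,t}\ge\frac{c_0}8(j-O_j)-2\kappa O_j-\kappa E_t-C.\tag{12}$$

*Step 4: the objective stays high.* Combine Lemma A.5, (11) and (12). Since $\gamma c_0/8=6\kappa$, the coefficients of $j$ and $E_t$ are nonnegative. On $\Omega$, we get

$$F(\boldsymbol\theta_t)/n\ge AS_j-\tfrac A2O_j-C\qquad(t\in I_j).\tag{13}$$

Call a window *long* if it has more than $B/2$ steps. At most $2T/B$ long windows lie in $[1,T]$. By (2), a window is good whenever neither it nor its predecessor is stale or long. Therefore $O_j\le2S_j+4T/B$ for $t\le T$. On $\Omega$, we conclude that

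$$F(\boldsymbol\theta_t)\ge-H\quad(0\le t\le T),\qquad H=C_1n\,(\Sigma+T/B),\tag{14}$$

where $C_1\ge1$ depends only on $D$.

*Step 5: truncation.* Let $\tilde f=\varphi\circ F$, where $\varphi(0)=0$ and $\varphi'(u)=\min\{1,(2+u/H)_+\}$. Then $\tilde f\ge-2H$. Everywhere,

$$\|\nabla F\|^2\le Cn\Sigma\le C\min(H,\Sigma^2).$$

Since $\varphi'$ is $(1/H)$-Lipschitz, $\tilde f$ is $C_2$-smooth. Its stochastic gradients satisfy Assumption 3.3 with bound $C_3\Sigma$. The constants $C_2,C_3$ depend only on $D$, and in particular not on the schedule.

By (14), the runs on $F$ and $\tilde f$ coincide through time $T$ on $\Omega$. There, $\|\nabla\tilde f(\boldsymbol\theta_t)\|^2\ge\mu^2$ for all $t\le T$.

*Step 6: rescaling.* Put $a=G/(C_3\Sigma)$ and $\ell=C_2a/L$, and suppose $\epsilon\le a$. Apply Steps 1–5 to the learning rates $\eta_t/\ell$ and the stabilizer $\epsilon/a$. Define $f(\boldsymbol\theta)=a\ell\tilde f(\boldsymbol\theta/\ell)$, and multiply the noise by $a$. By homogeneity of $D$, the iterates are multiplied by $\ell$.

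The new instance is $L$-smooth and has moment bound $G$. On $\Omega$, every squared gradient norm is at least $a^2\mu^2\ge cG^2\nu$. The initial gap is at most

$$2Ha\ell\le\frac{CG^2}L\Big(\nu+\frac{T\nu^{2+p}}{n^2}\Big).\tag{15}$$

Choose $\nu$ to be a small constant multiple of $\mathcal R/G^2$. Then (15) is at most $\Delta$. Finally, $a=G\nu/(C_3n)$, so the hypothesis on $\epsilon$ ensures $\epsilon\le a$. □

**Proof of Theorem 4.5.** Write $\alpha=1-\beta_1$.

(a) Fix $K\ge1$. For $t>K$, apply Lemma A.3 with $t_0=t-K$. Then $\pi=\beta_1^K$, $\bar w=\alpha$ and $\rho=KT^{-1/2}$. The first $K$ steps change $f$ by $o(1)$. Summation gives, uniformly over instances,

$$\min_{t<T}\mathbb E\|\nabla f(\boldsymbol\theta_t)\|^2\le CG^2\big(\sqrt d\,\beta_1^K+(d\alpha)^{1/p}\big)+o(1).$$

Choose $K$ with $\sqrt d\,\beta_1^K\le(d\alpha)^{1/p}$, and combine this with the trivial bounds at $\boldsymbol\theta_0$.

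(b) Repeat the proof of Theorem 4.3 with $\nu$ a small constant multiple of $\mathcal R_\infty/G^2$. Then $B\ge n\nu^{-p}\ge\ln(1/\delta)/\alpha$, so every time is $B$-short and $O_j=S_j$. By (13), the term $T/B$ can be dropped from (14). The gap (15) becomes at most $CG^2\nu/L\le\Delta$ for every $T$, and the rest of the proof is unchanged. □
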